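# A Shortlist Method for Off-Policy Evaluation under Intent Shift: The Exact Price of Imperfect Mappers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the intent-shift model for contextual bandits, a hidden intent governs both the rewards and the change between the logged and future environments. The evaluator learns about the intent through imperfect classifiers of the context, called mappers. The existing estimator has a bias proportional to their error rate, and this bias has been regarded as unavoidable.

We ask how much of it is really unavoidable. We determine the minimax error for large context spaces exactly, up to an $O(n^{-1/2})$ term, and give a spectral estimator that approaches the same limit without intent labels. The limit depends on how often the true intent is missing from a *shortlist*. For the worst rewards and shift, it is the size of the shift times the top-2 error of the mappers, within a factor of 54. For generic click rewards with $A$ actions, it has the order of the top-$(A+2)$ error. In particular, when the confusion matrices are positive, the bias can generically be removed if and only if there are at most $A+2$ intents. Estimators that reweight by the mapper outputs pay the top-1 error instead.

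## 1. Introduction

Recommendation and search systems often have to assess a new policy from data logged by an old one. This task, off-policy evaluation, becomes harder when the population changes between logging and deployment, because the density ratio of a high-dimensional context is difficult to estimate.

The paper *A Spectral Method for Off-Policy Evaluation in Contextual Bandits under Distribution Shift* (Anonymous) attributes the change to a categorical intent $h$. It recovers the reweighting factor $\psi(h)$ from three conditionally independent mappers and weights each logged reward by $\psi$ at the predicted intent. Its Theorem 4.1 leaves a bias term proportional to the probability of a wrong prediction.

Inverting the confusion matrices does not remove this term. The target policy reads the same context as the mappers, so its actions can be correlated with their mistakes. However, the model has another useful feature: the intent that moves the population also generates the reward. Each reward is therefore a fresh measurement of the intent. This raises a question: **how much must the mappers reveal about the intent for a policy to be evaluated?**

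In this paper, we show that they need only narrow it down to a list. Let $\mathrm{err}_k$ be the probability that the true intent is not among the $k$ most likely ones given the mapper outputs, and let $\Delta=\max\psi-\min\psi$.

1. The unavoidable error equals the value $B$ of an explicit linear program. It can be attained without knowing the model (Theorems 4.1 and 4.2).
2. For any mappers, the worst case of $B$ lies between $\Delta\,\mathrm{err}_2/54$ and $\Delta\,\mathrm{err}_2$ (Theorem 4.3). A simple rule gives the upper bound: take the importance weight from the most likely intent and the reward model from the *runner-up*.
3. We determine the order of $B$ for every reward model and shift. For generic clicks it is $\mathrm{err}_{A+2}$ (Theorem 4.5).

For example, take $m$ independent mappers whose confusion probabilities have order $\epsilon$, with $3\le m\le A+2$ and generic click rewards. The existing estimator has worst-case bias of order $\epsilon$. Every reweighting by the mapper outputs has worst-case bias of order at least $\epsilon^{\lceil m/2\rceil}$. The optimum is zero for at most $A+2$ intents and has order $\epsilon^m$ otherwise.

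### 1.1. Related Work

**Off-policy Evaluation** Doubly robust estimation and its product-form bias are standard (Dudík et al., 2014), including under covariate shift (Uehara et al., 2020). Our runner-up estimator is a new choice of the two nuisance functions. The device of hiding information in contexts that never recur comes from Robins & Ritov (1997); see also Wang et al. (2017). The duality between affine estimators and two-point lower bounds follows Donoho & Liu (1991) and Juditsky & Nemirovski (2009).

**Domain Adaptation and Proxies** Chen et al. (2021) reweight by functions of noisy slices of the data. Adams & Hansen (2024) bound the error of adjusting for a recovered latent class by way of its mislabeling rate. Tsai et al. (2024) use proxies that are independent of the covariates given the latent variable, and Rahiminasab et al. (2026) relax completeness using several domains. Guo et al. (2026) need proxies that remain mutually independent given the latent variable and the other observed variables. Here there is one logged domain, and conditioning on the policy's action can destroy the independence of the mappers.

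**Partial Identification** The closest work in method is Polo et al. (2024), who bound a classifier's performance from weak labels through dual Fréchet problems. Li (2026) treats machine-learned proxies with a possibly shifted validation sample. Our program adds the constraints supplied by the rewards and by the two domains. These constraints produce the list sizes that are our main finding.

**Spectral Methods and List Decoding** Our first stage is a form of the eigendecomposition of Chang (1996), Hu (2008) and Anandkumar et al. (2012). Hu also uses an outcome as a measurement. List decoding goes back to Elias (1957). Multivariate Chernoff exponents are known for hypothesis exclusion (Mishra et al., 2023) and appear in Bayesian decision problems (Park & Lee, 2026). In Corollary 4.8, our contribution is to identify which sets of intents determine the exponent.

## 2. Setting and notation

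### 2.1. Intent-shift Model

There are $K$ intents and $A\ge2$ actions. Rewards lie in a finite set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. We speak of *clicks* when $\mathcal Y=\{0,1\}$.

**Assumption 2.1** (Intent shift). *The intent $h$ has law $p_{\mathcal S}\ge p_{\min}>0$ in the source domain and law $p_{\mathcal T}$ in the target domain. In both domains the context is $x\sim P_h$, where $P_1,\dots,P_K$ have disjoint supports. Given $(h,x)$ and an action $a$, the reward has law $\nu(\cdot|h,a)$, with mean $r(h,a)$.*

Let $\psi=p_{\mathcal T}/p_{\mathcal S}$. We call $\theta=(\psi,\nu)$ the *table*.

A *batch* consists of $n$ source triplets $(x_i,a_i,y_i)$ and $n$ target contexts $x_i'$, all independent. Actions are logged by a known policy with $\mu(a|x)\ge\mu_{\min}$, where $0<\mu_{\min}\le1/A$. The goal is the value $V=\mathbb E_{\mathcal T}\sum_a\pi(a|x)r(h,a)$ of a known policy $\pi$.

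### 2.2. Mappers and Their Price

The mappers are known functions $f_1,\dots,f_m:\mathcal X\to[K]$. Their joint output is $z=(f_1(x),\dots,f_m(x))\in\mathcal Z=[K]^m$, and we write $z_i,z_i'$ for the outputs on $x_i,x_i'$. Define

$$w_z(h)=\Pr\nolimits_{\mathcal S}[z,h],\qquad \mathrm{err}_k=\sum_z\ \min_{|S|\le k}\ \sum_{h\notin S}w_z(h).$$

The next assumption is used to learn $\theta$ and $w$. Our characterizations of the minimax error hold for arbitrary $w$.

**Assumption 2.2** (Mappers). *There are $m\ge3$ mappers, independent given $h$. Their confusion matrices $C_j[i,h]=\Pr[f_j(x)=i\mid h]$ satisfy $C_j[h,h]\ge\frac12+\gamma$ for all $h$ and $j\le3$, where $\gamma>0$.*

Put $g_a(h)=\psi(h)r(h,a)$ and $\sigma(a|z,h)=\mathbb E[\pi(a|x)\mid z,h]$. The kernel $\sigma$ is the same in both domains, so

$$V=\sum_{z,h}w_z(h)\sum_a\sigma(a|z,h)\,g_a(h).\tag{1}$$

**Problem** [*The price of imperfect mappers*] Determine

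$$R_n(\theta,w)=\sup_{\mathcal X,f,\pi,\mu}\ \inf_{\widehat V}\ \sup_{(P_h)}\ \mathbb E|\widehat V-V|.$$

Here $\widehat V$ sees one batch and knows $\theta$ and $w$. The inner supremum is over context laws that satisfy Assumption 2.1 and induce $w$. The outer supremum asks for a guarantee that does not depend on the size of the context space.

Constants $c_0,c_1$ depend only on $K,A,|\mathcal Y|,\gamma,p_{\min},\mu_{\min}$. A constant $c_\theta$ may also depend on the table. The symbol $\asymp_\theta$ means equality up to positive factors that depend only on the table.

## 3. Our Approach

We first give an estimator that uses a list of two intents, and then the general estimator. Both use pilot estimates of $\theta$ and $w$ from a separate batch, and both are clipped to $[0,1]$ at the end.

### 3.1. Runner-up Estimator

For a weight function $\omega(z)$ and a reward model $\rho(z,a)$, the doubly robust estimator is

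$$\frac1n\sum_i\sum_a\pi(a|x_i')\rho(z_i',a)+\frac1n\sum_i\omega(z_i)\frac{\pi(a_i|x_i)}{\mu(a_i|x_i)}\big(y_i-\rho(z_i,a_i)\big).\tag{2}$$

Subtracting its mean from (1) leaves

$$\sum_{z,h}w_z(h)\sum_a\sigma(a|z,h)\,\big(\psi(h)-\omega(z)\big)\big(r(h,a)-\rho(z,a)\big).\tag{3}$$

The two factors can be made to vanish at different intents. Let $h_1(z)$ and $h_2(z)$ index the two largest entries of $\widehat w_z$. The *runner-up estimator* $\widehat V_2$ is (2) with

$$\omega(z)=\widehat\psi(h_1(z)),\qquad \rho(z,a)=\widehat r(h_2(z),a).$$

With an exact pilot, a context contributes to the bias only if both guesses are wrong.

### 3.2. Shortlist Estimator

Longer lists are possible because the rewards of all the actions carry information about $h$. Define the *signature* of an intent as

$$\phi(h)=\Big(1,\ \psi(h),\ \big(\nu(y|h,b)\big)_{b\in[A],\,y\ne0}\Big)\in\mathbb R^L,\qquad L=2+A(|\mathcal Y|-1).$$

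For clicks, $L=A+2$. For $\alpha_a\in\mathbb R^L$, write the coordinates as $\alpha_a^{1},\alpha_a^\psi,\alpha_a^{b,y}$, and set $\alpha_a^{b,0}=0$.

**Lemma 3.1.** *For any coefficients $\alpha_a(z)$, the statistic*

$$T(\alpha)=\frac1n\sum_{i,a}\pi(a|x_i)\Big[\alpha_a^{1}(z_i)+\frac{\alpha_a^{a_i,y_i}(z_i)}{\mu(a_i|x_i)}\Big]+\frac1n\sum_{i,a}\pi(a|x_i')\,\alpha_a^\psi(z_i')$$

*has mean $\sum_{z,h}w_z(h)\sum_a\sigma(a|z,h)\,\alpha_a(z)^\top\phi(h)$.*

Comparing with (1), we should approximate $g_a$ by a linear function of $\phi$. A residual that is the same for all actions is harmless, because $\sum_a\sigma(a|z,h)=1$. For $e\in\mathbb R^A$, let

$$\operatorname{rad}_a e_a=\tfrac12(\max_a e_a-\min_a e_a),\qquad \operatorname{mid}_a e_a=\tfrac12(\max_a e_a+\min_a e_a).$$

**Definition 3.2** (Bias floor). *Let $B(\theta,w)=\sum_z\beta(w_z)$, where for $v\in\mathbb R_+^K$,*

$$\beta(v)=\min_{\alpha_1,\dots,\alpha_A\in\mathbb R^L}\ \sum_h v(h)\operatorname{rad}_a\big(g_a(h)-\alpha_a^\top\phi(h)\big).\tag{4}$$

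Pilot noise can turn linearly dependent signatures into nearly dependent ones, and the coefficients in (4) can then become huge. The estimator therefore penalizes $\|\alpha\|:=\max_a\|\alpha_a\|_1$.

---

**Procedure 1** Shortlist Estimator

**Input:** a batch, pilot estimates $\widehat\phi,\widehat g,\widehat w$, and the pilot accuracy $\eta$ of Lemma 3.3

**Output:** $\widehat V$

1. For each $z$, let $\widehat w(\cdot|z)$ be $\widehat w_z$ normalized, or uniform if $\widehat w_z=0$. Define $\widehat\alpha(z)$ as a minimizer of
$$\sum_h\widehat w(h|z)\operatorname{rad}_a\big(\widehat g_a(h)-\alpha_a^\top\widehat\phi(h)\big)+2\eta\|\alpha\|.$$
2. Simulate $n$ pairs $(\tilde z_i,\tilde h_i)$ from $\widehat w$.
3. $\widehat V\leftarrow T(\widehat\alpha)+\frac1n\sum_i\operatorname{mid}_a\big(\widehat g_a(\tilde h_i)-\widehat\alpha_a(\tilde z_i)^\top\widehat\phi(\tilde h_i)\big)$.

---

Step 1 is needed only for observed or simulated $z$. This takes at most $3n$ linear programs, each of size polynomial in $K,A,|\mathcal Y|$.

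### 3.3. Spectral Pilot and Its Finite Sample Analysis

Define the co-occurrence matrices

$$M[i,j]=\Pr\nolimits_{\mathcal S}[f_1=i,f_2=j],\qquad M_h[i,j]=\Pr\nolimits_{\mathcal S}[f_1=i,f_2=j,f_3=h].$$

Hats on these matrices and on $\mathbb E$ denote empirical versions.

---

**Procedure 2** Spectral Pilot

**Input:** a batch and the mappers

**Output:** $\widehat\phi,\widehat r,\widehat g,\widehat w$

1. Let $\widehat\Pi_h$ be the spectral projector of $\widehat M_h\widehat M^{-1}$ for the eigenvalues in the disc $|\zeta-1|<\frac12$. Set $\widehat d_h^{\,\top}=\mathbf 1^\top\widehat\Pi_h$.
2. Set $\widehat p_{\mathcal D}(h)=\widehat{\mathbb E}_{\mathcal D}[\widehat d_h(f_1)]$ for $\mathcal D\in\{\mathcal S,\mathcal T\}$.
3. Set $\widehat\nu(y|h,b)=\widehat{\mathbb E}_{\mathcal S}\big[\widehat d_h(f_1)\,\mathbb 1[a_i=b,y_i=y]/\mu(b|x_i)\big]/\widehat p_{\mathcal S}(h)$.
4. Let $\widehat C_1$ be the inverse of the matrix with rows $\widehat d_h^{\,\top}$. For $j\ge2$, set $\widehat C_j[k,h]=\widehat{\mathbb E}_{\mathcal S}\big[\widehat d_h(f_1)\mathbb 1[f_j=k]\big]/\widehat p_{\mathcal S}(h)$.
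5. Project each estimated distribution onto the simplex. Form $\widehat\phi,\widehat r,\widehat g$ by substitution, and set $\widehat w_z(h)=\widehat p_{\mathcal S}(h)\prod_j\widehat C_j[z_j,h]$.

---

If a step is undefined, the output is arbitrary. The procedure needs no alignment step and allows ties and zeros in $\psi$.

**Lemma 3.3** (Pilot accuracy). *Let $\delta\in(0,1)$ and $\tau_n=\sqrt{\log(2m/\delta)/n}$. Under Assumptions 2.1 and 2.2, there is a constant $c_0$ for which the following holds. If $\eta:=c_0\tau_n\le1$, then with probability at least $1-\delta/2$, every entry of $\widehat\phi,\widehat r,\widehat g$ has error at most $\eta$, and $\|\widehat w-w\|_1\le m\eta$.*

Lemmas 3.1 and 3.3 are proved in Appendix A.

## 4. Analyses and Guarantees

We first show that $B$ is exactly the unavoidable error. We then express $B$ through the quality of the mappers. The proofs are in Appendices B and C.

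### 4.1. The Exact Bias Floor

**Theorem 4.1** (Minimax error). *For every table $\theta$, every $w$ and every $n$,*

$$B(\theta,w)\ \le\ R_n(\theta,w)\ \le\ B(\theta,w)+c_\theta/\sqrt n.$$

*More precisely, for each $N$ there are a space of $|\mathcal Z|AKN$ contexts, mappers on it, and a deterministic $\pi$ with the following property. For any logging policy, every estimator has worst-case error at least $(1-4n^2/N)B$.*

**Theorem 4.2** (Unknown model). *Under Assumptions 2.1 and 2.2, each of the following holds with probability at least $1-\delta$:*

$$|\widehat V-V|\le B(\theta,w)+c_\theta\,m\tau_n,\qquad\qquad |\widehat V_2-V|\le\Delta\,\mathrm{err}_2+c_1\,m\tau_n.$$

**Remark.** *(1) The lower bound covers estimators that use the whole context in any way. It needs only $O(\log n)$ additional bits of context. (2) The leading term for $\widehat V$ matches the lower bound with constant one. (3) The bound for $\widehat V_2$ is uniform over tables.*

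### 4.2. How Long May the List Be?

**Theorem 4.3** (Worst table). *We always have $B\le\Delta\,\mathrm{err}_2$. Conversely, for every $w$ and every $\Delta_0\in(0,1]$, there is a table with click rewards and $\Delta\le\Delta_0$ for which*

$$B\ge\Delta_0\,\mathrm{err}_2/54.$$

The constants do not depend on $K$, $A$ or $m$. Thus top-2 error is the right measure of mapper quality when nothing is assumed about the rewards.

For a given table, longer lists may suffice.

**Definition 4.4** (Obstruction). *A set $S$ of intents is a circuit if its signatures are linearly dependent and those of every proper subset are independent. It then has a relation $\sum_{h\in S}\lambda(h)\phi(h)=0$, unique up to scale. The circuit is an obstruction if $\sum_{h\in S}\lambda(h)g_a(h)$ is not the same for all $a$.*

Every obstruction has at least three elements. Indeed, signatures begin with 1, so a two-element circuit consists of equal signatures, and these have equal $g_a$.

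**Theorem 4.5** (Every table).

*(a) For every table, uniformly in $w$ and $m$,*

$$B(\theta,w)\ \asymp_\theta\ \max_{S\text{ an obstruction}}\ \sum_z\min_{h\in S}w_z(h),$$

*where an empty maximum is zero.*

*(b) Fix $p_{\mathcal S}$. For Lebesgue-almost every $(p_{\mathcal T},\nu)$, the obstructions are exactly the sets of $L+1$ intents, and*

$$B(\theta,w)\ \asymp_\theta\ \mathrm{err}_L.$$

*In particular, if all $w_z(h)$ are positive, then $B=0$ if and only if $K\le L$.*

**Remark.** *An error is forced only when a single mapper output leaves an entire obstruction plausible. With generic clicks, that means $A+3$ intents at once.*

The constants in Theorem 4.5 depend on the table. They can be made explicit when the reward vectors are well spread.

**Proposition 4.6.** *Let $u_h=A^{-1/2}(2r(h,b)-1)_{b\in[A]}$ and $\ell\le K$. Suppose that $\|\sum_h\lambda(h)u_h\|_2\ge\kappa\|\lambda\|_2$ whenever $\lambda$ has at most $\ell$ nonzero entries. Then*

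$$B\le\tfrac\Delta4\big(1+\sqrt\ell/\kappa\big)\,\mathrm{err}_\ell.$$

**Remark.** *Suppose the mean rewards are independent and uniform on $\{\frac14,\frac34\}$. The restricted isometry property of random sign matrices (Baraniuk et al., 2008) gives $\kappa=\frac14$ with probability $1-e^{-\Omega(A)}$, once $A$ exceeds a universal multiple of $\ell\log(eK/\ell)$.*

### 4.3. Comparison with Reweighting

**Proposition 4.7** (Baselines pay the top-1 error).

*(a) For any $\omega(z)$, estimator (2) with $\rho=0$ has worst-case absolute bias at least*

$$\tfrac12\,\min_{h\ne h'}|\psi(h)-\psi(h')|\cdot\min_h\operatorname{rad}_a r(h,a)\cdot\mathrm{err}_1.$$

*(b) Use (2) with the exact regressions $\omega=\mathbb E_{\mathcal S}[\psi(h)|z]$ and $\rho=\mathbb E_{\mathcal S}[r(h,a)|z]$. Suppose an action $a$ satisfies $(\psi(h)-\psi(h'))(r(h,a)-r(h',a))\ge\xi>0$ for all $h\ne h'$. Then the absolute bias for the policy that always plays $a$ is at least $\xi\,\mathrm{err}_1/2$.*

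Part (a) includes the population version of the estimator of Anonymous, as well as majority voting and posterior weighting.

**Corollary 4.8** (Rates). *Fix $p_{\mathcal S}$ and a table that has an obstruction. Let the mappers be independent given $h$.*

*(a) Fix $m$, and let all off-diagonal confusion entries be $\Theta(\epsilon)$ as $\epsilon\to0$. If the smallest obstruction has $s$ elements, then $B=\Theta(\epsilon^{\,m-\lfloor m/s\rfloor})$. In comparison, $\mathrm{err}_1=\Theta(\epsilon^{\lceil m/2\rceil})$.*

*(b) If all mappers have the same positive confusion matrix $C$, then*

$$\lim_{m\to\infty}-\frac1m\log B=\min_{S\text{ an obstruction}}\ \min_Q\ \max_{h\in S}\mathrm{KL}\big(Q\,\|\,C[\cdot,h]\big),$$

*where $Q$ ranges over distributions on $[K]$.*

## 5. Examples

The following three cases can be solved exactly.

### 5.1. Cost-sensitive Classification

In the MNIST experiment of Anonymous, actions are labels and $r(h,a)=0$ for $a\ne h$. Hence $g_a(h)=\psi(a)r(h,a)$, which is linear in $\phi(h)$. So $B=0$ for any mappers. Weighting each logged reward by $\psi(a_i)$, in place of $\psi$ at the predicted intent, is exactly unbiased.

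### 5.2. Confusable Pairs

Let $K\ge4$ equally likely intents come in pairs. Each of three independent mappers reports the true intent with probability $0.6$ and its partner otherwise. Then $\mathrm{err}_1=0.352$ but $\mathrm{err}_2=0$, so $\widehat V_2$ converges at rate $n^{-1/2}$ for every table.

In contrast, independent mappers that are 99% accurate and spread their mistakes over all labels have $\mathrm{err}_2>0$. By Theorem 4.3 they leave a positive floor for some table.

### 5.3. A Hard Case Analysis: Collinear Intents

Let $h$ be uniform on $\{-1,0,1\}$ and let $\psi(h)=1+h/2$. Let two actions have click probabilities $(1\pm h)/2$. The signatures span the affine functions of $h$, and $g_1-g_2=h+h^2/2$. The difference of the two residuals in (4) can therefore be any function with second difference 1. This gives

$$B=\tfrac12\sum_z\min\big\{w_z(-1),\ \tfrac12w_z(0),\ w_z(1)\big\}.$$

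Now let the logger also play a third action, with click probability $h^2$. The signatures become independent, so $B=0$. Logging an action that the target policy never takes removes an otherwise unavoidable error.

## 6. Conclusion

We determined the unavoidable error of off-policy evaluation under intent shift and gave estimators that attain it. The error is governed by shortlists, of length two for the worst table and of length $A+2$ for generic clicks.

The floor is a worst case over policies and context laws, and it applies when contexts rarely recur. The improvement over reweighting relies on the reward depending on the context only through the intent. One future direction is to measure how the improvement degrades when this holds only approximately.

# Appendix

Throughout, $e_a(h)=g_a(h)-\alpha_a^\top\phi(h)$ denotes the residual. We write $e_a(z,h)$ when $\alpha$ depends on $z$. Both $\operatorname{rad}$ and $\operatorname{mid}$ are 1-Lipschitz in the sup norm.

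## A. Observable Moments and the Spectral Pilot

### A.1. Proof for Lemma 3.1

*Proof.* Given $x_i$ and its intent $h$, the mean of $\alpha_a^{a_i,y_i}(z_i)/\mu(a_i|x_i)$ is $\sum_{b,y}\alpha_a^{b,y}(z_i)\nu(y|h,b)$. A target expectation equals the source expectation weighted by $\psi(h)$. Adding the three terms and conditioning on $(z,h)$ gives the claim. $\square$

### A.2. Proof for Lemma 3.3

*Proof.* **Population version.** For $j\le3$, diagonal dominance gives $\|C_jv\|_1\ge2\gamma\|v\|_1$. Hence $\|C_j^{-1}\|_{1\to1}\le1/(2\gamma)$. With $\Lambda=\operatorname{diag}(p_{\mathcal S})$, conditional independence gives

$$M=C_1\Lambda C_2^\top,\qquad G_h:=M_hM^{-1}=C_1\operatorname{diag}(C_3[h,\cdot])\,C_1^{-1}.$$

The eigenvalue $C_3[h,h]$ lies in $[\frac12+\gamma,1]$, and the others lie in $[0,\frac12-\gamma]$. So $\Pi_h$ is the product of column $h$ of $C_1$ and row $h$ of $C_1^{-1}$.

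The columns of $C_1$ sum to one, so $d_h^\top=\mathbf1^\top\Pi_h$ is row $h$ of $C_1^{-1}$. That is, $\mathbb E[d_h(f_1)\mid h']=\mathbb 1[h=h']$. Two further facts hold. The mappers are independent given the intent, and $\mathbb 1[a_i=b,y_i=y]/\mu(b|x_i)$ has mean $\nu(y|h',b)$ given $x_i$ and its intent $h'$. Therefore Steps 2–4 return the true parameters when applied to population moments.

**Perturbation.** The procedure is a function of $O(m)$ empirical means of bounded variables, namely indicators and indicators divided by $\mu$. By Hoeffding's inequality and a union bound, all of them have error $O(\tau_n)$ with probability at least $1-\delta/2$. Taking $c_0$ large makes $\tau_n\le1/c_0$ as small as needed.

Since $M^{-1}$ is bounded, $\widehat G_h-G_h=O(\tau_n)$. On the circle $|\zeta-1|=\frac12$, every eigenvalue of $G_h$ is at distance at least $\gamma$, so $\|(\zeta I-G_h)^{-1}\|_{1\to1}\le1/(2\gamma^2)$. The formula

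$$\Pi_h=\frac1{2\pi\mathrm i}\oint(\zeta I-G_h)^{-1}d\zeta$$

and the resolvent identity then give $\widehat\Pi_h-\Pi_h=O(\tau_n)$.

The remaining operations are bounded products, division by numbers at least $p_{\min}/2$, inversion of a matrix close to $C_1^{-1}$, and Euclidean projection onto a simplex. Each preserves an $O(\tau_n)$ error. Finally, the $\ell_1$ distance between two product measures is at most the sum of the distances between their factors. Thus $\|\widehat w-w\|_1=O(m\tau_n)$. $\square$

## B. Minimax Analysis

### B.1. Two Facts about the Linear Program

**Lemma B.1.** *There is $D<\infty$, depending only on $\theta$, such that for every $v\ge0$, problem (4) has a minimizer with $\|\alpha\|\le D$.*

*Proof.* Problem (4) minimizes $\sum_hv(h)t_h$ over the polyhedron

$$\{(\alpha,t):2t_h\ge e_a(h)-e_{a'}(h)\text{ for all }h,a,a'\},$$

which does not depend on $v$. The objective is nonnegative, so its minimizers form a nonempty face. Choose one point in each of the finitely many nonempty faces, and let $D$ be the largest $\|\alpha\|$ among these points. $\square$

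**Lemma B.2.** *For every $v\ge0$ there are kernels $\sigma(a|h)$ and $\sigma'(a|h)$ such that*

$$\sum_hv(h)(\sigma-\sigma')(a|h)\,\phi(h)=0\quad\text{for every }a,\tag{5}$$

*and $\sum_{h,a}v(h)(\sigma-\sigma')(a|h)\,g_a(h)=2\beta(v)$.*

*Proof.* The maximum of $\sum_a(\sigma_a-\sigma'_a)e_a$ over probability vectors $\sigma,\sigma'$ is $2\operatorname{rad}_ae_a$. Hence

$$2\beta(v)=\min_\alpha\max_{\sigma,\sigma'}\sum_{h,a}v(h)(\sigma-\sigma')(a|h)\big(g_a(h)-\alpha_a^\top\phi(h)\big).$$

The objective is bi-affine and $(\sigma,\sigma')$ ranges over a compact polytope, so linear programming duality allows us to exchange the two optimizations. The infimum over $\alpha$ is $-\infty$ unless (5) holds. When (5) holds, the terms in $\alpha$ vanish. $\square$

### B.2. Proof for Theorem 4.1

*Proof.* **Upper bound.** By (1) and Lemma 3.1, for any coefficients $\alpha$,

$$\Big|V-\mathbb E\,T(\alpha)-\sum_{z,h}w_z(h)\operatorname{mid}_ae_a(z,h)\Big|\le\sum_{z,h}w_z(h)\operatorname{rad}_ae_a(z,h).\tag{6}$$

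This holds because any average of the $e_a$ is within $\operatorname{rad}_a e_a$ of $\operatorname{mid}_a e_a$.

Take $\alpha(z)$ from Lemma B.1 with $v=w_z$. Estimate $V$ by $T(\alpha)$ plus the known sum of midpoints. The bias is at most $B$. The summands of $T(\alpha)$ are bounded by $2D/\mu_{\min}$, so its standard deviation is at most $c_\theta/\sqrt n$.

**Lower bound.** We may assume $N\ge4n^2$. Let $\mathcal X=\mathcal Z\times[A]\times[KN]$. On the context $x=(z,s,j)$, the mappers output $z$ and the policy $\pi$ plays $s$. We call $j$ the tag.

Apply Lemma B.2 to each $w_z$ to obtain kernels $\sigma(\cdot|z,h)$ and $\sigma'(\cdot|z,h)$. Partition $[KN]$ uniformly at random into $K$ labeled blocks of size $N$. In the first environment, $P_h$ is defined as follows:

- draw $z$ with probability $w_z(h)/p_{\mathcal S}(h)$;
- draw $s\sim\sigma(\cdot|z,h)$;
- draw $j$ independently and uniformly from block $h$.

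The second environment uses $\sigma'$. For every partition, the supports are disjoint and the mappers induce $w$. By (1), the two values $V$ and $V'$ do not depend on the partition, and $V-V'=2B$.

Average over the partition, and condition on $(h,z,s)$ for all $2n$ contexts. Two given tags coincide with probability at most $1/N$. The joint law of the tags is invariant under permutations of $[KN]$. So, conditional on being distinct, they form a uniform sample without replacement.

The data are therefore within total variation $\binom{2n}2/N$ of an ideal experiment in which the tags are drawn without replacement, independently of all the triples $(h,z,s)$. In that experiment the observations are independent given the tags. A source observation $(z,s,b,y)$ with tag $j$ and a target observation $(z,s)$ have probabilities

$$\mu(b|z,s,j)\sum_hw_z(h)\sigma(s|z,h)\nu(y|h,b)\qquad\text{and}\qquad\sum_hw_z(h)\sigma(s|z,h)\psi(h).$$

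Both $\psi(h)$ and $\nu(y|h,b)$ are linear in $\phi(h)$. This includes $y=0$, since $\nu(0|h,b)=1-\sum_{y\ne0}\nu(y|h,b)$. By (5), the probabilities do not change when $\sigma'$ replaces $\sigma$.

The two ideal experiments thus coincide, and the two averaged data laws are within total variation $4n^2/N$. For any estimator,

$$\mathbb E|\widehat V-V|+\mathbb E'|\widehat V-V'|\ge2B\,(1-4n^2/N).$$

So some environment and some partition have error at least $(1-4n^2/N)B$. Letting $N\to\infty$ gives $R_n\ge B$. $\square$

### B.3. Proof for Theorem 4.2

*Proof.* Clipping cannot increase the error, and it makes the bounds trivial when $\eta>1$. Otherwise, condition on a pilot that satisfies Lemma 3.3, and analyze the unclipped estimators.

**Shortlist estimator.** Fix $z$. Let $J(\alpha)=\sum_h\widehat w(h|z)\operatorname{rad}_ae_a(h)$, and let $\widehat J$ be the same expression with $\widehat g,\widehat\phi$ in place of $g,\phi$. Then $|\widehat J(\alpha)-J(\alpha)|\le\eta(1+\|\alpha\|)$.

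Let $\alpha^*$ minimize $J$ with $\|\alpha^*\|\le D$. By the optimality of $\widehat\alpha$,

$$J(\widehat\alpha)+\eta\|\widehat\alpha\|\le\widehat J(\widehat\alpha)+2\eta\|\widehat\alpha\|+\eta\le\widehat J(\alpha^*)+2\eta D+\eta\le J(\alpha^*)+\eta D',$$

where $D'=3D+2$. Since $J(\widehat\alpha)\ge J(\alpha^*)$, we obtain both

$$\|\widehat\alpha\|\le D'\qquad\text{and}\qquad J(\widehat\alpha)\le J(\alpha^*)+\eta D'.$$

Let $H$ bound $|e_a(h)|$ over all $\|\alpha\|\le D'$. Multiply the last inequality by the mass of $\widehat w_z$ and sum over $z$. For the true residuals of $\widehat\alpha$, this gives

$$\sum_{z,h}w_z(h)\operatorname{rad}_ae_a(z,h)\le B(\theta,\widehat w)+\eta D'+Hm\eta\le B(\theta,w)+\eta D'+2Hm\eta.$$

The second step substitutes the bounded minimizers for $w$ into the program for $\widehat w$.

The mean of the simulated term differs from the sum of midpoints in (6) by at most $Hm\eta+\eta(1+D')$. By (6), the conditional bias is at most $B+c_\theta m\tau_n$. The estimator is a sum of three averages of bounded independent terms. Hoeffding's inequality bounds its deviation by $c_\theta\tau_n$ with probability at least $1-\delta/2$.

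**Runner-up estimator.** Since $r,\widehat r\in[0,1]$, the product in (3) has absolute value at most

$$\eta+|\psi(h)-\psi(h_1)|\,|r(h,a)-\widehat r(h_2,a)|\le\eta+\Delta\eta+\Delta\,\mathbb 1[h\notin\{h_1,h_2\}].$$

Choosing the top two entries of $\widehat w_z$ instead of those of $w_z$ loses at most $\|\widehat w_z-w_z\|_1$ of $w_z$-mass. Hence $\Pr_{\mathcal S}[h\notin\{h_1,h_2\}]\le\mathrm{err}_2+m\eta$. Since $\Delta\le1/p_{\min}$ and $\widehat\psi\le1+1/p_{\min}$, Hoeffding's inequality completes the proof. $\square$

## C. List Size Analysis

Write $v_{(1)}\ge v_{(2)}\ge\cdots$ for the sorted entries of $v$.

### C.1. Proof for Theorem 4.3

*Proof.* **Upper bound.** Let $h_1,h_2$ index the two largest entries of $v=w_z$. The function

$$h\mapsto(\psi(h)-\psi(h_1))(r(h,a)-r(h_2,a))$$

differs from $g_a$ by a linear function of $\phi$, so it is a feasible residual. It vanishes at $h_1$ and $h_2$ and is bounded by $\Delta$ in absolute value. Summing over $z$ gives $B\le\Delta\,\mathrm{err}_2$.

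**Lower bound.** Give each intent a color $t(h)\in\{-1,0,1\}$. Let $\bar t=\sum_hp_{\mathcal S}(h)t(h)$ and set

$$\psi=1+\tfrac{\Delta_0}2(t-\bar t),\qquad r(\cdot,1)=\tfrac{1+t}2,\qquad r(\cdot,a)=\tfrac{1-t}2\quad(a\ge2).$$

Then $\psi\ge0$ and $\sum_hp_{\mathcal S}(h)\psi(h)=1$, so this is a valid table, and $\Delta\le\Delta_0$.

The signatures are affine in $t$, and $g_1-g_2=\psi t$. For any $\alpha$, the difference $e_1-e_2$ is therefore a quadratic $q(t)$ with leading coefficient $\Delta_0/2$. It satisfies $q(-1)-2q(0)+q(1)=\Delta_0$, so $\sum_t|q(t)|\ge\Delta_0/2$.

Let $W_t$ be the $v$-mass of color $t$. Since $\operatorname{rad}_ae_a\ge|e_1-e_2|/2$,

$$\beta(v)\ge\tfrac{\Delta_0}4\min_tW_t.$$

Now choose the colors independently and uniformly. Split the intents, sorted by decreasing $v$, into consecutive triples. The $j$th triple receives all three colors with probability $2/9$, and it then contributes at least $v_{(3j)}$ to every $W_t$. Thus

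$$\mathbb E\min_tW_t\ge\tfrac29\sum_{j\le K/3}v_{(3j)}\ge\tfrac2{27}\sum_{k\ge3}v_{(k)}.$$

Summing over $v=w_z$ gives $\mathbb E B\ge\Delta_0\,\mathrm{err}_2/54$. Some coloring attains at least this value. $\square$

### C.2. Proof for Theorem 4.5

*Proof.* **(a)** There are finitely many circuits, so it suffices to show that

$$\beta(v)\asymp_\theta\max_{S\text{ an obstruction}}\ \min_{h\in S}v(h).\tag{7}$$

For the lower bound, take an obstruction $S$ with relation $\lambda$. Choose $a,a'$ such that $\chi=|\sum_{h\in S}\lambda(h)(g_a-g_{a'})(h)|>0$. The relation annihilates $\phi$, so for every $\alpha$,

$$\chi=\Big|\sum_{h\in S}\lambda(h)(e_a-e_{a'})(h)\Big|\le2\|\lambda\|_\infty\sum_{h\in S}\operatorname{rad}_be_b(h).$$

Therefore $\beta(v)\ge\frac{\chi}{2\|\lambda\|_\infty}\min_{h\in S}v(h)$.

For the upper bound, scan the intents in decreasing order of $v$. Add an intent to a list $I$ whenever its signature is independent of those already listed. Choose $\alpha_a$ so that $e_a=0$ on $I$, for every $a$.

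Each $h\notin I$ has an expansion $\phi(h)=\sum_j\lambda_j\phi(j)$ over earlier members of $I$. The set $S_h=\{h\}\cup\{j:\lambda_j\ne0\}$ is a circuit, and

$$e_a(h)=g_a(h)-\sum_j\lambda_jg_a(j).$$

If $S_h$ is not an obstruction, this residual does not depend on $a$, so its radius is zero. Otherwise its radius is one of finitely many numbers determined by $\theta$, and $v(h)=\min_{j\in S_h}v(j)$. Summing over $h$ proves (7).

**(b)** Treat $\psi(h)$ and $\nu(y|h,b)$, for $y\ne0$, as free real variables. The $L$ coordinates of $\phi$, together with $g_1-g_2$, are linearly independent polynomials in the variables of one intent, because $g_1-g_2$ has degree two.

Any $k$ linearly independent functions have a nonsingular evaluation matrix at some $k$ points. So the following determinants are nonzero polynomials:

- for each set of $k\le L$ intents, the determinant of the first $k$ coordinates of their signatures;
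- for each set of $L+1$ intents, the determinant with rows $(\phi(h),(g_1-g_2)(h))$.

Each determinant is homogeneous in the vector $\psi$. It therefore remains a nonzero polynomial on the hyperplane $\sum_hp_{\mathcal S}(h)\psi(h)=1$. Outside a null set of tables, none of these determinants vanishes.

The first family shows that the circuits are exactly the sets of size $L+1$. The second shows that no circuit relation annihilates $g_1-g_2$, so every circuit is an obstruction.

If $K\le L$, then $B=\mathrm{err}_L=0$. Otherwise (7) gives $\beta(v)\asymp_\theta v_{(L+1)}$. Since $v_{(L+1)}\le\sum_{k>L}v_{(k)}\le Kv_{(L+1)}$, summing over $z$ proves the claim. $\square$

### C.3. Proof for Proposition 4.6

*Proof.* Let $\psi_0$ be the midpoint of the range of $\psi$, and put $\tilde g_a(h)=(\psi(h)-\psi_0)(r(h,a)-\frac12)$. Then $|\tilde g_a|\le\Delta/4$, and $g_a-\tilde g_a$ is linear in $\phi$.

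Let $S$ index the $\ell$ largest entries of $w_z$, and let $U$ have columns $(u_j)_{j\in S}$. Since $u_h$ is linear in $\phi(h)$, the function

$$e_a(h)=\tilde g_a(h)-\sum_{j\in S}\tilde g_a(j)\,(U^\dagger u_h)_j$$

is a feasible residual. It vanishes on $S$. Since $\|u_h\|_2\le1$ and $\|U^\dagger\|_{\mathrm{op}}\le1/\kappa$, we have $\|U^\dagger u_h\|_1\le\sqrt\ell/\kappa$. So $|e_a|\le\frac\Delta4(1+\sqrt\ell/\kappa)$ off $S$. Summing over $z$ gives the bound. $\square$

### C.4. Proof for Proposition 4.7

*Proof.* (a) The construction in Appendix B.2 realizes every kernel $\sigma$. As $\sigma$ varies, (3) with $\rho=0$ ranges over an interval of half-length

$$\sum_{z,h}w_z(h)\,|\psi(h)-\omega(z)|\operatorname{rad}_ar(h,a).$$

The worst-case absolute bias is at least this half-length. For each $z$, at most one intent has $|\psi(h)-\omega(z)|$ below half the minimum gap of $\psi$. The remaining intents have total mass at least $\mathrm{err}_1$, which gives the bound. For $\omega(z)=\psi(z_3)$, the same formula and (3) give the order $\epsilon$ stated in Section 1.

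(b) Here (3) equals $\mathbb E_{\mathcal S}\operatorname{Cov}(\psi(h),r(h,a)\mid z)$. For a posterior $p$, this covariance is

$$\sum_{h<h'}p_hp_{h'}(\psi(h)-\psi(h'))(r(h,a)-r(h',a))\ge\tfrac\xi2\Big(1-\sum_hp_h^2\Big)\ge\tfrac\xi2\big(1-\max_hp_h\big).$$

Averaging over $z$ gives the claim. $\square$

### C.5. Proof for Corollary 4.8

*Proof.* (a) If $h$ receives $k$ votes in $z$, then $w_z(h)=\Theta(\epsilon^{m-k})$. Some member of $S$ always receives at most $\lfloor m/|S|\rfloor$ votes, and a balanced vote gives every member at least that many. Hence

$$\sum_z\min_{h\in S}w_z(h)=\Theta\big(\epsilon^{\,m-\lfloor m/|S|\rfloor}\big).$$

Theorem 4.5(a) gives the order of $B$. Up to factors depending on $K$, $\mathrm{err}_1$ is the largest such sum over pairs $S$, which gives its order.

(b) If $z$ has empirical distribution $Q$, with entropy $\mathsf H(Q)$, then

$$\min_{h\in S}\prod_jC[z_j,h]=\exp\Big(-m\Big[\mathsf H(Q)+\max_{h\in S}\mathrm{KL}(Q\|C[\cdot,h])\Big]\Big).$$

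There are at most $(m+1)^K$ empirical distributions. Each is shared by between $(m+1)^{-K}e^{m\mathsf H(Q)}$ and $e^{m\mathsf H(Q)}$ sequences. The factors $p_{\mathcal S}(h)\in[p_{\min},1]$ do not affect the exponent.

The divergences are continuous in $Q$ because $C$ is positive. So $\sum_z\min_{h\in S}w_z(h)$ decays with exponent $\min_Q\max_{h\in S}\mathrm{KL}(Q\|C[\cdot,h])$. The constants in Theorem 4.5(a) do not depend on $m$, and the result follows. $\square$
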